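# Newton's method for generalized equations: Kantorovich's and Smale's theorems under a tracking condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Newton's method applied to $0\in f(x)+F(x)$ in Banach spaces, where $Df$ is Lipschitz on a ball and $F$ has closed graph. Metric regularity is not assumed. It is replaced by a bound on the total distance needed to follow solutions of the initial linearization while its right-hand side moves unpredictably. If this bound satisfies a strict inequality of Kantorovich's type, then some Newton sequence converges to a solution, Q-quadratically after an explicitly bounded number of steps. The hypothesis follows from those of the Kantorovich theorem and the $\alpha$-theorem of Adly, Ngai and Nguyen. It retains the optimal thresholds $1/2$ and $3-2\sqrt2$, and it holds for some problems that are metrically regular at no point. When the domain is a Hilbert space and $F$ has convex graph, it is necessary for the solvability of all problems with the given data, up to a factor $27/8$ in the Lipschitz constant.

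## 1. Introduction

Two classical theorems certify that Newton's method solves $f(x)=0$ from a given point $x_0$, without assuming that a solution exists. Kantorovich's theorem [13] requires $2\tau K\beta\le1$, where $\tau$ bounds $\|Df(x_0)^{-1}\|$, $\beta$ bounds the first step, and $K$ is a Lipschitz constant of $Df$. Smale's $\alpha$-theorem [22] uses the Taylor coefficients at $x_0$ instead of $K$. Its best constant is $3-2\sqrt2$ (see [23]).

Systems of inequalities and variational problems lead to the generalized equation
$$0\in f(x)+F(x),\tag{1.1}$$
where $f$ is smooth and $F:X\rightrightarrows Y$ has closed graph. Put
$$L_x(u)=f(x)+Df(x)(u-x),\qquad \Phi_x=L_x+F.$$
A *Newton sequence* is a sequence satisfying
$$0\in\Phi_{x_n}(x_{n+1}),\qquad n=0,1,\dots\tag{1.2}$$
Josephy [12] studied (1.2) under Robinson's strong regularity [20]. Bonnans [2] weakened this assumption in the local theory, and Dontchev [5] treated metrically regular problems.

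Adly, Ngai and Nguyen [1, Theorems 3.4 and 4.7] proved that a convergent Newton sequence exists when $\Phi_{x_0}$ is metrically regular on an explicit region and either $2\tau K\beta\le1$ or $\alpha\le0.1307\ldots$ Other semilocal theorems under metric regularity appear in [3,14,18]. Ferreira and Silva [8] obtained Kantorovich's and Smale's theorems from a majorant condition under strong regularity. Cone inclusions are treated in [7,19], and convex composite problems in [16]. Roubal [21] recently gave a semilocal theorem for the semismooth* Newton method, a different iteration, in finite dimensions. For a general $F$, all the semilocal theorems for (1.2) that we know assume metric regularity or a stronger property.

This paper replaces that assumption. Suppose that $y$ starts at $0$ and makes moves of total length at most $\rho$. After each move we must choose a point of $\Phi_{x_0}^{-1}(y)$, without knowing the later moves. Let $\Lambda(\rho)$ be the best bound that we can guarantee on our total distance travelled from $x_0$. Assume that $Df$ is $K$-Lipschitz on a ball about $x_0$ of radius greater than $\Lambda(\rho)$. Our main result, Theorem 3.1, shows that the inequality
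$$K\Lambda(\rho)^2<2\rho,\tag{1.3}$$
for a single value of $\rho$, yields a solution and a Newton sequence converging to it Q-quadratically.

For an equation with invertible $Df(x_0)$, the best constants $\beta,\tau$ give $\Lambda(\rho)=\beta+\tau\rho$. Then (1.3) holds for some $\rho$ exactly when $2\tau K\beta<1$. Metric regularity gives a linear bound of the same form. However, $\Lambda$ restricts only the total distance, so it permits folds and jumps between branches. In Example 3.7 the theorem applies, although no part of the graph of $f+F$, or of any $\Phi_x$, defines a mapping that is metrically regular anywhere.

Section 2 defines the tracking length and proves the two properties that replace metric regularity. Section 3 contains the main theorem, error bounds, the comparison with [1], and a converse for convex graphs. Section 4 treats analytic $f$.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces and $\mathbb B[x,r]$ is a closed ball. The domain, graph and inverse of $\Psi:X\rightrightarrows Y$ are written $\operatorname{dom}\Psi$, $\operatorname{gph}\Psi$ and $\Psi^{-1}$. The mapping $\Psi$ is *metrically regular* on $V\subset X\times Y$ with modulus $\tau$ if
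$$\operatorname{dist}(u,\Psi^{-1}(y))\le\tau\operatorname{dist}(y,\Psi(u))\quad\text{for all }(u,y)\in V.$$
It is metrically regular at a point of its graph if this holds on a neighborhood of that point. The region used in [1] is
$$V(\Psi,x,r,s)=\{(u,y):\|u-x\|\le r,\ \operatorname{dist}(y,\Psi(u))<s\}.$$

We use Ekeland's principle [6] in the following form. If $\varphi$ is a continuous real function, bounded below on a nonempty complete metric space, then there is a point $a$ such that $\varphi(a')+\operatorname{dist}(a,a')>\varphi(a)$ for all $a'\ne a$.

**Definition 2.1.** Let $\Psi:X\rightrightarrows Y$, $x\in X$ and $\rho\ge0$.

A *$\rho$-chain* is a finite sequence $(y_1,\dots,y_k)$ in $Y$, $k\ge1$, with $\sum_{i=1}^k\|y_i-y_{i-1}\|\le\rho$, where $y_0=0$. A *$\rho$-rule* for $\Psi$ is a map $\sigma$ that assigns to every $\rho$-chain a point $\sigma(y_1,\dots,y_k)\in\Psi^{-1}(y_k)$.

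The *travel* of $\sigma$ from $x$ along a chain is
$$\sum_{i=1}^k\|z_i-z_{i-1}\|,\qquad z_0=x,\quad z_i=\sigma(y_1,\dots,y_i).$$
The *cost* of $\sigma$ is the supremum of its travel over all $\rho$-chains. The *tracking length* $\Lambda(\Psi,x,\rho)$ is the infimum of the costs of all $\rho$-rules, with $\inf\emptyset=\infty$.

This way of measuring cost is borrowed from online set chasing [9]. Clearly $\Lambda$ is nondecreasing in $\rho$, and
$$\Lambda(\Psi,x,0)=\operatorname{dist}(x,\Psi^{-1}(0)),\qquad \Lambda(\Psi,x',\rho)\le\Lambda(\Psi,x,\rho)+\|x-x'\|.\tag{2.1}$$

The first property is stability under Lipschitz perturbations. Its proof uses Graves's iteration [11], whose convergence here comes from finite length instead of contraction.

**Theorem 2.2.** *Let $\Psi$ have closed graph, and let $\Lambda(\Psi,x,\rho)<R$. Let $D$ be a closed set containing $x$ and $\operatorname{dom}\Psi$, and let $p:D\to Y$ be $\kappa$-Lipschitz on $D\cap\mathbb B[x,R]$. Then*
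$$\Lambda(\Psi+p,x,\rho')<R\quad\text{whenever}\quad 0\le\rho'\le\rho-\|p(x)\|-\kappa R.$$

**Proof.** Take a $\rho$-rule $\sigma$ of cost $R'<R$, and $\varepsilon>0$ with $R'+2\varepsilon<R$. For a $\rho'$-chain $(w_1,\dots,w_m)$ define
$$z_0=x,\qquad v_j=w_j-p(z_{j-1}),\qquad z_j=\sigma(v_1,\dots,v_j).\tag{2.2}$$
This is legitimate by induction. If $z_0,\dots,z_{j-1}$ are defined, they lie in $D\cap\mathbb B[x,R']$. With $v_0=0$ we then have
$$\sum_{i=1}^j\|v_i-v_{i-1}\|\le\rho'+\|p(x)\|+\kappa\sum_{i=1}^{j-1}\|z_i-z_{i-1}\|\le\rho,$$
so $z_j$ is defined.

Repeating the last term $w$ of a chain does not lengthen it. If $w$ is repeated indefinitely, (2.2) produces an infinite sequence $(z_j)$ of length at most $R'$. It converges to some $u$, and $w\in p(u)+\Psi(u)$ because the graph is closed.

We now answer a $\rho'$-chain $(y_1,\dots,y_k)$. Put $m_0=0$. At stage $i$, keep the terms $w_1,\dots,w_{m_{i-1}}$ already fixed, and continue them by $y_i,y_i,\dots$ Answer with the resulting limit $u_i\in(\Psi+p)^{-1}(y_i)$. Let $m_i>m_{i-1}$ be the first index with $\|z_{m_i}-u_i\|\le2^{-i}\varepsilon$, and fix the terms up to $w_{m_i}$.

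The answer $u_i$ depends only on $y_1,\dots,y_i$, so this is a $\rho'$-rule. Its travel is at most
$$\sum_{j=1}^{m_k}\|z_j-z_{j-1}\|+2\varepsilon\le R'+2\varepsilon<R.\qquad\square$$

A bound on $\Lambda(\Psi,x,\rho)$ allows a rule to answer a tiny move by a large jump. The second property is that there is nevertheless a zero of $\Psi$ from which the tracking length is linearly bounded at all small scales. This will produce the quadratic rate.

**Theorem 2.3.** *Let $\Psi$ have closed graph, let $\Lambda(\Psi,x,\rho)<R$, and let $M>0$ satisfy $M\rho\ge6R$. Then there are $\xi\in\Psi^{-1}(0)$ and $d$, with $\|\xi-x\|\le d<R$, such that*
$$\Lambda(\Psi,\xi,\rho-3d/M)<R-d,\tag{2.3}$$
$$\Lambda(\Psi,\xi,s)<Ms\quad\text{for }0<s\le\rho-3d/M.\tag{2.4}$$

The idea is to provoke expensive jumps in advance, by short excursions of $y$. The following lemma describes one excursion.

**Lemma 2.4.** *If $\Lambda(\Psi,x,\rho)<R$ and $0\le2s\le\rho$, then there are $u\in\Psi^{-1}(0)$ and $e\ge\max\{\|u-x\|,\Lambda(\Psi,x,s)\}$ such that $\Lambda(\Psi,u,\rho-2s)<R-e$.*

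**Proof.** Take a $\rho$-rule $\sigma$ of cost $R-2\varepsilon$, where $\varepsilon>0$. Its restriction to $s$-chains is an $s$-rule. Hence its travel along some $s$-chain exceeds $\Lambda(\Psi,x,s)-\varepsilon$. Appending $0$ to this chain gives a $2s$-chain $c$. Let $u=\sigma(c)$, and let $t$ be the travel along $c$.

Placing $c$ in front of each $(\rho-2s)$-chain turns $\sigma$ into a $(\rho-2s)$-rule. Its cost from $u$ is at most $R-2\varepsilon-t$. Take $e=t+\varepsilon$. $\square$

**Proof of Theorem 2.3.** We omit $\Psi$ from the notation $\Lambda$. Choose $R_1<R$ and $\theta\in(0,1)$ with $\Lambda(x,\rho)<\theta R_1$. Let $A$ be the set of pairs $(u,t)\in\Psi^{-1}(0)\times[0,R_1]$ such that $\|u-x\|\le t$ and
$$\Lambda(u,\rho')\le\theta(R_1-t)\quad\text{for all }0\le\rho'<\rho-3t/M.$$
The set $A$ is closed by (2.1), and nonempty by Lemma 2.4 with $s=0$.

Apply Ekeland's principle to $(u,t)\mapsto-t$ on $A$, with the metric $\max\{\|u-u'\|,|t-t'|\}$. We obtain $(\xi,t)\in A$ such that
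$$\text{no pair }(u,t+e)\text{ with }e>0\text{ and }\|u-\xi\|\le e\text{ belongs to }A.\tag{2.5}$$

Suppose that $\Lambda(\xi,s)\ge Ms$ for some $s\in(0,R/M]$. Put $\rho'=\rho-3t/M-s$. Then $\rho'\ge2R/M\ge2s$, and
$$\Lambda(\xi,\rho')<\theta(R_1-t)+(1-\theta)Ms.$$
Lemma 2.4 gives $u\in\Psi^{-1}(0)$ and $e\ge\max\{\|u-\xi\|,Ms\}$ with
$$\Lambda(u,\rho'-2s)<\theta(R_1-t)+(1-\theta)Ms-e\le\theta(R_1-t-e).$$
In particular $t+e<R_1$. Also $\|u-x\|\le t+e$ and $\rho'-2s\ge\rho-3(t+e)/M$. Thus $(u,t+e)\in A$, contrary to (2.5).

Finally put $d=t+(R-R_1)/2$. Since $d>t$, we have $\Lambda(\xi,\rho-3d/M)\le R_1-t<R-d$, which is (2.3). We proved (2.4) for $s\le R/M$, and for larger $s$ it follows from (2.3). $\square$

We next give a way to bound $\Lambda$, in the spirit of Pták's nondiscrete induction [17].

**Definition 2.5.** Let $0\le\beta\le r$ and $\tau>0$. A *$(\beta,\tau,r)$-funnel* for $\Psi$ at $x$ is a closed set $Z\subset\operatorname{gph}\Psi\times[\beta,r]$ with two properties.

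* (Z1) $(x_1,0,\beta)\in Z$ for some $x_1\in\mathbb B[x,\beta]$.
* (Z2) If $(u,y,t)\in Z$ and $t+\tau\|y'-y\|\le t'\le r$, then $(u',y',t')\in Z$ for some $u'\in\mathbb B[u,t'-t]$.

Applying (Z2) successively along a chain shows that a funnel gives
$$\Lambda(\Psi,x,\rho)\le\beta+\tau\rho\quad\text{for }0\le\rho\le(r-\beta)/\tau.\tag{2.6}$$

**Proposition 2.6.** *A mapping $\Psi$ with closed graph has a $(\beta,\tau,r)$-funnel at $x$ in each of the following cases.*

*(a) $\Psi$ is metrically regular on $V(\Psi,x,r,s)$ with a modulus smaller than $\tau$, and*
$$\beta=\tau\operatorname{dist}(0,\Psi(x)),\qquad0<\beta<\tau s,\qquad\beta\le r<\beta+\tau s.$$

*(b) $\operatorname{gph}\Psi$ is convex, and for some $(\bar x,\bar y)\in\operatorname{gph}\Psi$ and some $b>0$ with $b\ge\tau\|\bar y\|$,*
$$\mathbb B[\bar y,b/\tau]\subset\Psi(\mathbb B[\bar x,b]),\qquad\beta=\|\bar x-x\|+\tau\|\bar y\|,\qquad r=\|\bar x-x\|+b.$$

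**Proof.** (a) Take $Z=\{(u,y,t)\in\operatorname{gph}\Psi\times[\beta,r]:\|u-x\|\le t\}$. The regularity inequality at $(x,0)$ gives (Z1). In (Z2) we have $\|y'-y\|\le(r-\beta)/\tau<s$. Hence $\operatorname{dist}(u,\Psi^{-1}(y'))<\tau\|y'-y\|$ if $y'\ne y$. If $y'=y$, take $u'=u$.

(b) Put $a=\|\bar x-x\|$ and
$$\Gamma=\big(\operatorname{gph}\Psi-(\bar x,\bar y)\big)\cap\big(\mathbb B[0,b]\times\mathbb B[0,b/\tau]\big).$$
This set is closed, bounded and convex, and contains $0$. Therefore
$$Z'=\{(u,y,t):a\le t\le r,\ (u-\bar x,y-\bar y)\in\tfrac{t-a}{b}\Gamma\}$$
is a closed subset of $\operatorname{gph}\Psi\times[a,r]$.

If $\tau\|y'-y\|\le t'-t$, then $\frac{t'-t}{b}\Gamma$ contains a pair $(v,y'-y)$, and $\|v\|\le t'-t$. Since $\lambda\Gamma+\mu\Gamma=(\lambda+\mu)\Gamma$ for $\lambda,\mu\ge0$, the set $Z'$ satisfies (Z2). Applying this to $(\bar x,\bar y,a)$ with $y'=0$ and $t'=\beta$ gives (Z1). Take $Z=Z'\cap\{t\ge\beta\}$. $\square$

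## 3. Theorems of Kantorovich's type

From now on $F$ has closed graph, $x_0\in X$ and $r>0$. We use the smoothness condition of Zabrejko and Nguen [24].

**(H)** The function $f$ is Fréchet differentiable on an open set containing $\mathbb B[x_0,r]$. For every $t\in[0,r]$, $Df$ is $\ell(t)$-Lipschitz on $\mathbb B[x_0,t]$, where $\ell\ge0$ is continuous and nondecreasing and $\ell(r)>0$.

Put $\Omega(t)=\int_0^t(t-s)\ell(s)\,ds$. In Kantorovich's case $\ell\equiv K$, this is $Kt^2/2$.

**Theorem 3.1.** *Assume (H), and suppose that for some $\rho$*
$$\Omega(r)<\rho\qquad\text{and}\qquad\Lambda(\Phi_{x_0},x_0,\rho)<r.\tag{3.1}$$
*Set $C=60\,r\,\ell(r)/(\rho-\Omega(r))$. Then there are a solution $\xi\in\mathbb B[x_0,r]$ of (1.1), a Newton sequence $(x_n)$ in $\mathbb B[x_0,r]$ starting at $x_0$, and an index $N\le\lceil2Cr\rceil$ such that*
$$\|x_N-\xi\|\le\frac1{2C},\qquad\|x_{n+1}-\xi\|\le C\|x_n-\xi\|^2\quad(n\ge N).$$
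*In particular, $\|x_{N+k}-\xi\|\le C^{-1}2^{-2^k}$ for all $k\ge0$.*

We need the usual majorant estimates.

**Lemma 3.2.** *Assume (H). If $\|x-x_0\|\le t$, $\|x'-x\|\le t'-t$ and $t'\le r$, then*
$$\|Df(x')-Df(x)\|\le\Omega'(t')-\Omega'(t),$$
$$\|f(x')-L_x(x')\|\le\Omega(t')-\Omega(t)-\Omega'(t)(t'-t).$$

**Proof.** For $s\in[0,1]$, the point $x+s(x'-x)$ lies in $\mathbb B[x_0,t+s(t'-t)]$. Subdividing the segment therefore bounds $\|Df(x')-Df(x)\|$ by upper Riemann sums of $\int_t^{t'}\ell$. This proves the first estimate. Integrating it along the segment gives the second. $\square$

**Proof of Theorem 3.1.** Put
$$D=\mathbb B[x_0,r],\qquad K=\ell(r),\qquad M=\frac{6r}{\rho-\Omega(r)},$$
so that $C=10KM$. A rule of cost less than $r$ takes its values in $D$. We may therefore redefine $F$ to be empty outside $D$ without affecting (3.1).

*Step 1: a Newton sequence of finite length.* We construct points $x_n$ and numbers $0=t_0\le t_1\le\dots<r$ such that $\|x_n-x_0\|\le t_n$ and
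$$\Lambda(\Phi_{x_n},x_n,\rho_n)<r-t_n,\tag{3.2}$$
where
$$\rho_n=\rho-\Omega(t_n)-\Omega'(t_n)(r-t_n)-3t_n/M.$$
For $n=0$ this is (3.1). By convexity of $\Omega$, any $t_n\in[0,r)$ gives
$$M\rho_n\ge6r-3t_n\ge6(r-t_n).$$

Suppose that (3.2) holds. Theorem 2.3 gives $x_{n+1}\in\Phi_{x_n}^{-1}(0)$ and $d_n\ge\|x_{n+1}-x_n\|$ such that $t_{n+1}:=t_n+d_n<r$ and
$$\Lambda(\Phi_{x_n},x_{n+1},\rho_n-3d_n/M)<r-t_{n+1}.\tag{3.3}$$
Since $\rho_n-3d_n/M\ge3r/M$, it also gives
$$\Lambda(\Phi_{x_n},x_{n+1},e/M)<e\quad\text{for }0<e\le r.\tag{3.4}$$

Let $p=L_{x_{n+1}}-L_{x_n}$. By Lemma 3.2, $p$ has Lipschitz constant $\kappa=\Omega'(t_{n+1})-\Omega'(t_n)$, and
$$\begin{aligned}\|p(x_{n+1})\|+\kappa(r-t_{n+1})&\le\Omega(t_{n+1})-\Omega(t_n)-\Omega'(t_n)d_n+\kappa(r-t_{n+1})\\&=\rho_n-3d_n/M-\rho_{n+1}.\end{aligned}$$
Theorem 2.2 now turns (3.3) into (3.2) with index $n+1$.

*Step 2: choice of the solution.* Let $\delta=\min\{r,1/(2C)\}$, so that $KM\delta\le1/20$. Since $\sum d_n\le r$, there is an index $N$ with
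$$1\le N\le\lceil r/\delta\rceil=\lceil2Cr\rceil,\qquad d_{N-1}\le\delta.$$
We keep $x_0,\dots,x_N$ and discard the later iterates.

The function $p=f-L_{x_{N-1}}$ satisfies $\|p(x_N)\|\le K\delta^2/2$. It is $2K\delta$-Lipschitz on the convex set $D\cap\mathbb B[x_N,\delta]$. Moreover,
$$\frac\delta M-\frac52K\delta^2\ge\frac{7\delta}{8M}\ge\frac{6\delta}{7M}.$$
Write $G=f+F$, which has closed graph. By (3.4) with $n=N-1$ and $e=\delta$, Theorem 2.2 gives $\Lambda(G,x_N,6\delta/(7M))<\delta$. Apply Theorem 2.3 with $7M$ in place of $M$. We obtain $\xi\in G^{-1}(0)$ with $\|\xi-x_N\|<\delta$ and
$$\Lambda\big(G,\xi,e/(7M)\big)<e\quad\text{for }0<e\le\delta.\tag{3.5}$$

*Step 3: quadratic convergence.* Let $x\in D$ with $0<\|x-\xi\|\le\delta$, and put $e=C\|x-\xi\|^2\le\delta/2$. The function $p=L_x-f$ satisfies
$$\|p(\xi)\|\le\frac K2\|x-\xi\|^2=\frac e{20M}.$$
Its Lipschitz constant on $D\cap\mathbb B[\xi,e]$ is at most $3K\delta/2\le3/(40M)$. Since $\frac1{20}+\frac3{40}<\frac17$, Theorem 2.2 and (3.5) give
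$$\operatorname{dist}(\xi,\Phi_x^{-1}(0))=\Lambda(\Phi_x,\xi,0)<e.$$
Thus some Newton step from $x$ leads to a point $x'\in D$ with $\|x'-\xi\|\le C\|x-\xi\|^2\le\delta$. If $x=\xi$, take $x'=\xi$. Repeating this from $x_N$ completes the proof. $\square$

**Remark 3.3.** Step 3 uses $\xi$ to select the iterates. R-quadratic convergence can be obtained by selections that use only the current linearization.

In Step 2 take $\delta=\min\{r,1/(48KM)\}$ and choose $N$ with $d_{N-1}\le\delta$. Put $a_N=\delta$ and $M_N=M$. Suppose that, as is true for $n=N$,
$$\lambda_n:=KM_na_n\le\tfrac1{48},\qquad\|x_n-x_{n-1}\|\le a_n,\qquad\Lambda(\Phi_{x_{n-1}},x_n,e/M_n)<e\quad(0<e\le a_n).$$
Theorem 2.2 with $R=\lambda_na_n$ gives $\Lambda(\Phi_{x_n},x_n,Ka_n^2/4)<\lambda_na_n$. Theorem 2.3 then supplies $x_{n+1}$ with the same three properties for $a_{n+1}=\lambda_na_n$ and $M_{n+1}=24M_n$. Since $24\lambda_{n+1}=(24\lambda_n)^2$, the sequence converges R-quadratically. Its limit solves (1.1) because $\operatorname{gph}F$ is closed.

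Given $\beta,\tau>0$, define
$$h(t)=\beta-t+\tau\Omega(t).$$
If $\Phi_{x_0}$ satisfies (2.6) at $x_0$ and $h(r)<0$, then (3.1) holds for every $\rho\in(\Omega(r),(r-\beta)/\tau)$. When (2.6) comes from a funnel, the classical majorant argument also covers the case of equality and gives the classical error bounds.

**Theorem 3.4.** *Assume (H). Suppose that $\Phi_{x_0}$ has a $(\beta,\tau,r)$-funnel at $x_0$ with $\beta>0$, and that $h$ has a zero in $[0,r]$. Let $t^*$ be its smallest zero, and put $t_0=0$, $t_{n+1}=t_n-h(t_n)/h'(t_n)$. Then some Newton sequence starting at $x_0$ converges to a solution $\xi$ of (1.1), and*
$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-\xi\|\le t^*-t_n\qquad(n\ge0).$$

**Proof.** By convexity, $h'(t_n)<0$ and $t_n\uparrow t^*$. Put $g_n=L_{x_0}-L_{x_n}$, so that (1.2) reads $g_n(x_{n+1})\in\Phi_{x_0}(x_{n+1})$. Let $Z$ be the funnel. We construct $x_{n+1}$ with
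$$(x_{n+1},g_n(x_{n+1}),t_{n+1})\in Z,\qquad\|x_{n+1}-x_n\|\le t_{n+1}-t_n.$$
For $n=0$ this is (Z1).

Let $n\ge1$ and $q=\tau\Omega'(t_n)<1$. By Lemma 3.2, $g_n$ is $(q/\tau)$-Lipschitz and $\tau\|g_n(x_n)-g_{n-1}(x_n)\|\le h(t_n)$. Start from $(z_0,v_0,s_0)=(x_n,g_{n-1}(x_n),t_n)$ and set
$$v_{j+1}=g_n(z_j),\qquad s_{j+1}=s_j+q^jh(t_n).$$
Then $s_j\uparrow t_{n+1}\le r$. Inductively $\tau\|v_{j+1}-v_j\|\le s_{j+1}-s_j$, so (Z2) gives $z_{j+1}$ with $(z_{j+1},v_{j+1},s_{j+1})\in Z$ and $\|z_{j+1}-z_j\|\le s_{j+1}-s_j$. Since $Z$ is closed, $x_{n+1}=\lim z_j$ has the required properties.

Hence $(x_n)$ converges to some $\xi$, with the stated bounds. Passing to the limit in $-L_{x_n}(x_{n+1})\in F(x_{n+1})$ shows that $\xi$ solves (1.1). $\square$

**Remark 3.5.** Theorem 3.4 of [1] assumes the following:

* $\Phi_{x_0}$ is metrically regular on $V(\Phi_{x_0},x_0,4r,s)$ with a modulus smaller than $\tau$;
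* $\beta=\tau\operatorname{dist}(0,\Phi_{x_0}(x_0))<\tau s$;
* $\|D^2f\|\le\ell:=\alpha/(2\tau\beta)$ on $\mathbb B[x_0,r]$, where $0<\alpha\le1$ and $r\ge t^*$.

We leave aside the trivial case $\beta=0$. Since $t^*\le2\beta<\beta+\tau s$, Proposition 2.6(a) applies with radius $t^*$. Theorem 3.4 above then recovers that result, with the same Gragg–Tapia bounds [10], using regularity only up to radius $t^*$ instead of $4r$.

Decreasing $\tau$ and $\beta$ slightly in the same proportion makes $h$ negative at the original $t^*$. So the hypotheses of [1] also imply (3.1), even for $\alpha=1$.

For $F=0$ on $\mathbb R$, $x_0=0$ and $f(t)=(\beta-t)/\tau+Kt^2/2$, there is no solution if $2\tau K\beta>1$, and convergence is only linear if $2\tau K\beta=1$. Thus the constant in (1.3) is optimal, and strictness is needed for the quadratic rate.

**Remark 3.6.** Suppose that (H) holds and $\operatorname{gph}F$ is convex. Let $(\bar x,\bar y)\in\operatorname{gph}\Phi_{x_0}$ and $b=r-\|\bar x-x_0\|>0$. Then the single inclusion
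$$\mathbb B[\bar y,\|\bar y\|+\Omega(r)]\subset\Phi_{x_0}(\mathbb B[\bar x,b])$$
yields a Newton sequence converging to a solution. Indeed, Proposition 2.6(b) applies with $\tau=b/(\|\bar y\|+\Omega(r))$, and $h(r)=0$. (If $\beta=0$, then $x_0$ is itself a solution.) This extends Robinson's argument for cones [19] to convex graphs with no loss in the constant.

Without convexity, bounding the distance to the answers, as semiregularity does [4], cannot replace bounding their travel. On $\mathbb R$ take $x_0=0$, $f(x)=-Kx^2/2$ and $F(x)=\{y:|y-Kx^2/2|\ge\varepsilon\}$. Then $\operatorname{dist}(0,\Phi_{x_0}^{-1}(y))\le2\sqrt{\varepsilon/K}$ for every $y$, but (1.1) has no solution for any $\varepsilon>0$.

**Example 3.7.** Let $X=Y=L^1(0,1)$, $b\in X$ and $\varepsilon>0$. Define
$$F(x)=\{-q:\ q\text{ is measurable with values in }\varepsilon\mathbb Z,\ |x-q|\le\varepsilon/2\text{ a.e.}\}.$$
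Its graph is closed, as one sees by passing to almost everywhere convergent subsequences. Let $x_0=0$ and $f(x)=2x-b-g(x)$, where $g(0)=0$, $Dg(0)=0$ and $Dg$ is $K$-Lipschitz, $K>0$. Then $\Phi_{x_0}(x)=2x-b+F(x)$ is a pointwise sawtooth law.

*Theorem 3.1 applies whenever $2K\|b\|<1$, with constants independent of $\varepsilon$.*

We have $y\in\Phi_{x_0}(x)$ exactly when $x=(y+b+q)/2$ for an $\varepsilon\mathbb Z$-valued $q$ with $|y+b-q|\le\varepsilon$. Given a $\rho$-chain, put $w_0=q_0=0$ and $w_k=y_k+b$ for $k\ge1$. Define $q_k$ pointwise as the element of $\varepsilon\mathbb Z\cap[w_k-\varepsilon,w_k+\varepsilon]$ nearest to $q_{k-1}$. This is a discrete version of the play operator of hysteresis [15].

Since $q_k$ lies between $q_{k-1}$ and $w_k$,
$$|q_k-q_{k-1}|+|w_k-q_k|=|w_k-q_{k-1}|\le|w_k-w_{k-1}|+|w_{k-1}-q_{k-1}|.$$
Summing and integrating gives $\sum\|q_k-q_{k-1}\|\le\sum\|w_k-w_{k-1}\|\le\|b\|+\rho$. The answers $(w_k+q_k)/2$ therefore show that
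$$\Lambda(\Phi_{x_0},0,\rho)\le\|b\|+\rho.$$
So (3.1) holds with $r=1/K$ and any $\rho\in(1/(2K),1/K-\|b\|)$.

*Metric regularity fails everywhere, even after discarding part of the graph.*

Let $H(x)=2x-b-\tilde g(x)+F(x)$, where $\tilde g:L^1\to L^\infty$ is locally Lipschitz. This form always covers $\Phi_{x_0}$. For $g(x)(s)=\frac K2(\int_0^sx)^2$, it also covers $f+F$ and every $\Phi_x$.

Suppose that $\operatorname{gph}\Psi\subset\operatorname{gph}H$ and that $\Psi$ is metrically regular at $(u_0,y_0)\in\operatorname{gph}\Psi$, with a modulus smaller than $\tau$. Let $c$ be a Lipschitz constant of $\tilde g$ near $u_0$. Fix an integer $J>3((2+c)\tau+1)$, put $\delta=3\varepsilon/J$, and take a set $E_0$ of small positive measure $|E_0|$. For $0\le j<J$ choose
$$y_{j+1}=y_j+\delta\mathbf 1_{E_j},\qquad u_{j+1}\in\Psi^{-1}(y_{j+1}),\qquad\|u_{j+1}-u_j\|\le\tau\delta|E_j|.$$
Here $E_{j+1}=E_j\cap\{q_{j+1}=q_j\}$, where $q_j=2u_j-b-\tilde g(u_j)-y_j$. If $|E_0|$ is small enough, all these points stay in the neighborhoods concerned.

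The $q_j$ are $\varepsilon\mathbb Z$-valued, and if $|E_j|>0$, then
$$\|q_{j+1}-q_j\|\le((2+c)\tau+1)\delta|E_j|<\varepsilon|E_j|.$$
So every $E_j$ has positive measure. On $E_J$ we have $q_J=q_0$, $|u_J-u_0|\le\varepsilon$ and $y_J-y_0=3\varepsilon$. Hence
$$\varepsilon\le\|\tilde g(u_J)-\tilde g(u_0)\|_\infty\le3c\tau\varepsilon|E_0|,$$
which is false for small $|E_0|$.

We end this section with a converse for convex graphs. It concerns each individual linearization.

**Theorem 3.8.** *Let $X$ be a Hilbert space, let $F$ have closed convex graph, and suppose that $x_0$ does not solve (1.1). Let $K_*>0$, and assume that*
$$0\in L_{x_0}(x)-\tfrac12K_*\|x-x_0\|^2w+F(x)\tag{3.6}$$
*has a solution for every $w\in Y$ with $\|w\|\le1$. Then $\beta=\operatorname{dist}(x_0,\Phi_{x_0}^{-1}(0))$ is finite and positive, and*
$$\Lambda(\Phi_{x_0},x_0,K_*\beta^2/3)\le3\beta/2.$$
*In particular, (1.3) holds with $\rho=K_*\beta^2/3$ for every $K<8K_*/27$.*

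**Proof.** Assume $x_0=0$ and write $\Phi=\Phi_{x_0}$. The case $w=0$ shows that the closed convex set $\Phi^{-1}(0)$ is nonempty. Let $x_1$ be its point of least norm. Then $\|x_1\|=\beta>0$, and $\langle x,x_1\rangle\ge\beta^2$ on $\Phi^{-1}(0)$.

Fix a unit vector $w$, and let $x_\pm$ solve (3.6) for $\pm w$. Then $x_\pm\ne0$. Put
$$s_\pm=\tfrac12K_*\|x_\pm\|^2,\qquad u_\pm=\frac{x_\pm}{\|x_\pm\|^2},\qquad m=\frac{x_1}{2\beta^2}.$$
Since $\pm s_\pm w\in\Phi(x_\pm)$, convexity gives
$$\frac{s_-x_++s_+x_-}{s_++s_-}=\frac{u_++u_-}{\|u_+\|^2+\|u_-\|^2}\in\Phi^{-1}(0).$$
Taking the inner product with $x_1$ and completing squares, we obtain $\|u_+-m\|^2+\|u_--m\|^2\le1/(2\beta^2)$. By the parallelogram law,
$$\|u_+\|^2+\|u_+-2m\|^2=2\|u_+-m\|^2+2\|m\|^2\le\frac3{2\beta^2}.$$
Hence $s_+\ge\rho:=K_*\beta^2/3$. Using $\|u_+-2m\|=\|x_+-x_1\|/(\beta\|x_+\|)$, we also get
$$\frac{\|x_+-x_1\|}{s_+}=\frac{2\beta}{K_*}\|u_+\|\,\|u_+-2m\|\le\frac3{2K_*\beta}.$$
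The point $x_1+(\rho/s_+)(x_+-x_1)$ therefore lies in $\Phi^{-1}(\rho w)\cap\mathbb B[x_1,\beta/2]$. By convexity, $\mathbb B[0,\rho]\subset\Phi(\mathbb B[x_1,\beta/2])$. Apply Proposition 2.6(b) with $(\bar x,\bar y)=(x_1,0)$, $b=\beta/2$ and $\tau=b/\rho$, and then (2.6). $\square$

The smooth part of (3.6) has the same value and derivative at $x_0$ as $f$, and its derivative is $K_*$-Lipschitz. So in this setting no existence criterion based on $F$, $f(x_0)$, $Df(x_0)$ and $K$ can have a threshold for $K$ more than $27/8$ times that of (1.3).

## 4. Theorems of Smale's type

In this section $f$ is analytic on an open set containing $\mathbb B[x_0,r]$. The quantitative hypotheses involve only $F$ and the derivatives of $f$ at $x_0$.

**Theorem 4.1.** *Let $a_k\ge\|D^kf(x_0)\|/k!$ for $k\ge2$, where the $a_k$ are not all zero. Suppose that $\Omega(t)=\sum_{k\ge2}a_kt^k$ has radius of convergence greater than $r$. If $\Lambda(\Phi_{x_0},x_0,\rho)<r$ for some $\rho>\Omega(r)$, then the conclusion of Theorem 3.1 holds with $\ell=\Omega''$.*

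**Proof.** The identity theorem, applied on lines through $x_0$, shows that $f$ equals its Taylor series on the open ball of radius $r$. Termwise differentiation gives $\|D^2f(x)\|\le\Omega''(\|x-x_0\|)$ there. The mean value inequality and continuity of $Df$ now give (H). $\square$

**Corollary 4.2.** *Let $\beta,\tau,\gamma>0$ satisfy $\tau\|D^kf(x_0)\|/k!\le\gamma^{k-1}$ for all $k\ge2$. Suppose that $\alpha=\beta\gamma\le3-2\sqrt2$, and put*
$$t_\pm=\frac{1+\alpha\pm\sqrt{1-6\alpha+\alpha^2}}{4\gamma}.$$

*(a) If $\alpha<3-2\sqrt2$, $t_-<r<t_+$, and $\Phi_{x_0}$ satisfies (2.6) at $x_0$, then some Newton sequence starting at $x_0$ converges Q-quadratically to a solution in $\mathbb B[x_0,r]$.*

*(b) If $r=t_-$ and $\Phi_{x_0}$ has a $(\beta,\tau,r)$-funnel at $x_0$, then the conclusion of Theorem 3.4 holds with $h(t)=\beta-t+\gamma t^2/(1-\gamma t)$ and $t^*=t_-$.*

**Proof.** Take $a_k=\gamma^{k-1}/\tau$. Then $h$ has the stated form, and
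$$(1-\gamma t)h(t)=2\gamma t^2-(1+\alpha)t+\beta.$$
Its zeros are $t_\pm<1/\gamma$, and it is negative between them. Condition (H) holds as in the preceding proof. Apply Theorems 4.1 and 3.4. $\square$

**Remark 4.3.** Since $t_-<2\beta$, Proposition 2.6(a) supplies the funnel in (b) under the regularity assumptions of [1, Theorem 4.7]. Taking $\gamma=\alpha_0/\beta$, where $\alpha_0=0.1307\ldots$ is the constant of that theorem, recovers it with the same majorizing sequence. Its hypotheses imply (3.1) as in Remark 3.5.

For $F=0$ and invertible $Df(x_0)$, apply Theorem 3.4 and Corollary 4.2 to $Df(x_0)^{-1}f$ with $\tau=1$. This gives the classical convergence criteria, which addresses Remarks 4.12 and 4.14 of [1]. The threshold $3-2\sqrt2$ and its majorant function are known (see [23], and [8] for strongly regular problems). The scalar equation $h=0$ shows that the threshold is optimal. What is new here is the hypothesis on $\Phi_{x_0}$.

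## 5. Concluding remarks

One bound on the tracking length of the initial linearization can replace metric regularity in the semilocal theory of Newton's method, with no loss in the Kantorovich or Smale threshold. Under the strict inequality (3.1), it also yields Q-quadratic convergence.

As in [1], the theorems assert that a convergent Newton sequence exists. They do not assert that every Newton sequence converges. The selection in Theorem 3.1 rests on Ekeland's principle, and the constant $60$ has not been optimized. We have proved the bounds $t^*-t_n$ only when a funnel exists. It remains to find computable selections for structured problems such as Example 3.7, and to determine the best bound on the number of steps before the quadratic phase.
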